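# Certified Transfer for Entropic Optimal Transport with Unknown Costs: The Largest Tilt Sets the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies cost transfer in entropic optimal transport (EOT): pairs are drawn from a reference optimal coupling, the cost is hidden, and the optimal coupling of new marginals is wanted. We ask how many reference pairs it takes to *know* that the transfer is correct. Let $w$ be the density ratio of the target coupling to the reference coupling. Up to polynomial factors, $V=\mathbb E w^2$ pairs suffice to compute an accurate coupling. We show that certification is governed instead by $W=\max w$, even when the maximum lies where both couplings have negligible mass. Suppose that $W\gg V$ and the tolerance $\eta$ is small. Then, among procedures with error probability at most $\delta$, the best probability of certifying from $tW/\eta$ pairs converges to $\min\{1,\delta e^t\}$. At regularization $\varepsilon$, the quantity $\varepsilon\log W$ is, up to $O(\varepsilon)$, the oscillation of the difference between the two dual potentials. For regular transport problems with distinct potentials, $W/V$ is exponentially large in $1/\varepsilon$.

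## 1 Introduction

Paired data often come from a matching mechanism whose cost is not observed. Debouchage, Wang, Ren and Buet-Golfouse [5] propose to carry such a mechanism to new populations without estimating the cost. Two EOT couplings with the same cost differ by a tilt, $\pi^\star=e^{\varphi(x)+\psi(y)}\pi'$, and their algorithm TACO builds this tilt gradually from samples of $\pi'$.

For references with Lipschitz log-density, they prove that the scheme is first-order accurate in its step size. That theorem uses the exact tilting rates, so it does not say how much reference data is needed. It also gives the user no way to check the output, since neither the cost nor any target pair is available.

One might expect overlap to settle the matter: if the reference sample covers the region where $\pi^\star$ lives, then the relevant part of the cost has been seen. However, suppose the target plan moves every point slightly to the right. The same marginals can be met by leaving most points in place and sending a little mass from the far left to the far right. Whether this shortcut is cheaper depends on the cost at pairs that neither coupling visits. We determine how many samples are needed to exclude all such shortcuts.

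**Contributions.**

- **Certified transfer.** We give a procedure that returns a coupling or abstains, and is wrong with probability at most $\delta$ for every cost in a Lipschitz class (Theorem 6.1).
- **Instance-wise sample size.** We bound the certification sample size of each cost above and below in terms of $W$ (Theorem 6.2). The lower bound holds for all algorithms, including path-wise tilting with any diagnostic.
- **Exact threshold.** We find the leading constant and the whole transition curve $\min\{1,\delta e^t\}$ (Theorem 6.3).
- **Exponential gap.** For regular problems, our candidate coupling is accurate exponentially sooner than any procedure can certify one. A single smooth bump in the cost is the obstruction (Theorem 6.4).

## 2 Related Work

**Cost transfer and inverse OT.** The transfer problem is taken from [5]. Rescaling an empirical table to prescribed marginals goes back to Deming and Stephan [6], and its entropy geometry to Csiszár [4]. Inverse OT has statistical guarantees for finite-dimensional cost families [2, 12]. In such families, observations in one region constrain the cost everywhere. We make no structural assumption of this kind.

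**Stability of scaling.** Duan, Lyu and Powell [7] prove stability in the reference measure and concentration for rescaled random matrices. Their constants are exponential in a uniform bound on the cost. Malavolta, Nieuwboer, Ramachandran and Walter [9] construct a cyclic matrix whose scaling changes by a constant when an exponentially small corner entry changes. Their example is the closest precedent for our shortcuts. These are uniform upper bounds and worst-case examples. We show that a shortcut can be hidden in every regular instance with distinct potentials, and we find the exact sample size needed to exclude it.

**Importance sampling and certification.** Sample sizes for importance sampling are described by the second moment of the weights [1] or by relative entropy [3]. Chatterjee and Diaconis [3] also show that variance diagnostics can mislead. In that setting the weights can be evaluated, whereas here they depend on the unknown sampling law through two marginal constraints. Instance-optimal certification has been studied for policy improvement [14]. Our test uses betting products [15] and the randomized Markov inequality [13]. The factor $\log(1/\delta)$ in our threshold has the same origin as the "rule of three" for unobserved events [8].

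## 3 Preliminaries

### 3.1 Entropic Optimal Transport

Equip $\mathcal X=[0,1]^d$ with the maximum norm, and $\mathcal X^2$ with $|z-z'|=|x-x'|+|y-y'|$. We identify measures with their Lebesgue densities. We write $(u\oplus v)(x,y)=u(x)+v(y)$ and $\operatorname{osc}u=\max u-\min u$. Total variation is half the $L^1$ distance.

A *kernel* is a positive continuous function $k$ on $\mathcal X^2$. We use the following standard result [10, Section 4]. For positive continuous probability densities $\mu,\nu$, exactly one coupling in $\Pi(\mu,\nu)$ has the form $e^{u\oplus v}k$ with $u,v$ bounded. We call it the *scaling* of $k$. It is the unique minimizer of
$$\int c\,d\gamma+\varepsilon\int\gamma\log\gamma$$
over $\Pi(\mu,\nu)$ for the cost $c=-\varepsilon\log k$. Since $u=\log\mu-\log\int k(\cdot,y)e^{v(y)}dy$,
$$\operatorname{Lip}(u)\le \operatorname{Lip}(\log k)+\operatorname{Lip}(\log\mu), \tag{3.1}$$
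and likewise for $v$.

### 3.2 The Tilt

Let $\pi'=e^{(f'\oplus g'-c)/\varepsilon}$ and $\pi^\star=e^{(f^\star\oplus g^\star-c)/\varepsilon}$ be the EOT couplings of $(\mu',\nu')$ and $(\mu,\nu)$. Then
$$\pi^\star=w\pi',\qquad w=e^{\varphi\oplus\psi},\qquad \varphi=\frac{f^\star-f'}\varepsilon,\quad \psi=\frac{g^\star-g'}\varepsilon .$$
Our results are stated in terms of
$$V=\int w^2\,d\pi',\qquad W=\max w,$$
which satisfy $1\le V\le W$.

## 4 Method: Certification by the Mean Tilt

### 4.1 Problem Setup

**Assumption 4.1 (Regularity).** The four marginal densities take values in $[1/B,B]$ and have $\Lambda$-Lipschitz logarithms, where $\Lambda\ge4$. The cost belongs to $\mathcal C_\Lambda=\{c:\operatorname{Lip}(c/\varepsilon)\le\Lambda\}$.

This assumption is in force throughout. The number $\Lambda$ is the bound known to the user. The actual regularity $\Lambda_0\le\Lambda$ is the maximum of $1$ and the five Lipschitz constants involved. The letter $C$ denotes constants depending only on $d$ and $B$.

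Fix $\eta\in(0,1]$ and $\delta\in(0,1/4]$. A probability measure $\gamma$ is *accurate* if $\mathrm{KL}(\gamma\|\pi^\star)\le\eta$. For $\gamma\in\Pi(\mu,\nu)$, this says that its EOT objective is within $\varepsilon\eta$ of the minimum.

**Definition 4.2 (Certification).** A *rule* is a possibly randomized procedure that receives $n\ge1$ independent pairs from $\pi'$ and either returns a probability measure or abstains. It knows $\varepsilon,\Lambda$ and all four marginals. It is *sound* if, for every cost in $\mathcal C_\Lambda$, it returns an inaccurate measure with probability at most $\delta$. Set
$$P_n(c)=\sup_{\text{sound rules}}\mathbb P_c(\text{an accurate measure is returned}),\qquad N(c)=\min\{n:P_n(c)\ge\tfrac12\}.$$

The supremum includes rules tailored to the particular cost $c$. It also includes sequential procedures, which are made to abstain if they have not stopped by time $n$.

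**Proposition 4.3 (The largest tilt).** Both $\max\psi+\min\varphi$ and $\max\varphi+\min\psi$ lie in $[-2\log B,2\log B]$. Consequently,
$$\Big|\log W-\frac{\operatorname{osc}(f^\star-f')}{\varepsilon}\Big|\le2\log B .$$

Up to an additive constant, $\log W$ is therefore a pseudometric on tasks. In particular, exchanging the reference and the target changes $W$ by at most a factor $B^4$. In terms of the tilting rates $a_t=\dot\varphi_t$ of [5], it equals $\operatorname{osc}\int_0^1a_t\,dt$ up to $2\log B$.

### 4.2 A Pessimistic Candidate

We use $n_0\ge1$ pairs to bound $\pi'$ from below. For a sufficiently small $\kappa=\kappa(d,B)>0$, put
$$\theta=\kappa\Big(\frac{\eta}{\Lambda^2}\Big)^{2d+2},\qquad J=\Big\lceil\frac{6\Lambda}\theta\Big\rceil^{2d},\qquad \ell=\log\frac{2J\Lambda}\delta,\qquad b=\frac{J\ell}{n_0\theta}.$$
Let $\hat p$ be the histogram density on $J$ congruent cubes, and define
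$$\hat k(z)=\sup_{z'}\;e^{-3\Lambda|z-z'|}\max\big\{e^{-2\theta}(\hat p(z')-b),\,e^{-6\Lambda}\big\}. \tag{4.1}$$
The candidate is the scaling $\hat\pi=\hat w\hat k$ of $\hat k$ to $(\mu,\nu)$.

### 4.3 The Certificate

Whenever $\hat k\le\pi'$, Lemma B.1 below gives
$$\mathrm{KL}(\hat\pi\|\pi^\star)\le\log\int\hat w\,d\pi'. \tag{4.2}$$
It therefore suffices to verify, on fresh pairs, that the known function $\hat w$ has mean at most $e^\eta$.

**Algorithm 1 (Certified transfer).** *Input:* $n_0+n_1$ reference pairs and a stake $\lambda\in(0,1]$.

1. From the first $n_0$ pairs, compute $\hat k$, $\hat\pi=\hat w\hat k$ and $\hat W=\max\hat w$.
2. From the remaining pairs $Z_1,\dots,Z_{n_1}$, compute
$$E=\prod_{i=1}^{n_1}(1+\zeta_i),\qquad \zeta_i=\lambda\,\frac{e^\eta-\hat w(Z_i)}{\hat W}.$$
3. Return $\hat\pi$ with probability $\min\{1,(1-1/\Lambda)\delta E\}$. Otherwise abstain.

## 5 Examples

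Both examples use $d=1$ and $c(x,y)=(x-y)^2/2$, with $\Lambda=\varepsilon^{-2}$, $\eta=\varepsilon^{-10}$, fixed $\delta$, and $\varepsilon\to0$. They illustrate the theorems of Section 6.

### 5.1 E1: A Shift by One Standard Deviation

**Setup.** On $[0,1]^2$, let
$$\pi'\propto e^{-(x-y)^2/2\varepsilon},\qquad \pi^\star\propto e^{-(x-y-\sqrt\varepsilon)^2/2\varepsilon}.$$
Each is the EOT coupling of its own marginals. These marginals are bounded above and below by absolute constants, and $\Lambda_0=O(1/\varepsilon)$.

**Results.** Both normalizing constants are asymptotic to $\sqrt{2\pi\varepsilon}$. Hence $w=(1+o(1))e^{(x-y)/\sqrt\varepsilon-1/2}$, and
$$V\to e,\qquad W\sim e^{1/\sqrt\varepsilon-1/2}.$$
Importance sampling with the true weights keeps a constant fraction of the effective sample size, and our candidate is accurate after polynomially many pairs. Nevertheless, Theorem 6.3 gives
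$$N(c)\sim\eta^{-1}e^{1/\sqrt\varepsilon-1/2}\log\frac1{2\delta}.$$

### 5.2 E2: A Small Fixed Displacement

**Setup.** Let $\mu'=\nu'=\mu$ be uniform. Let $\nu=T_\#\mu$, where $T(x)=x+\tau x(1-x)$ and $0<\tau\le1/2$.

**Results.** In the notation of Theorem 6.4, $f'_0$ is constant and $\partial_xf_0^\star=x-T(x)$, so $r_W=\tau/6$. Also $D'=c$, and $D^\star\ge(y-T(x))^2/3$ because $T^{-1}$ has slope at least $2/3$. Maximizing over $y$ gives $D'-2D^\star\le2(T(x)-x)^2$, so $r_V\le\tau^2/8$.

Thus $e^{(\tau^2/8+o(1))/\varepsilon}$ pairs suffice for accuracy, while $N(c)=e^{(\tau/6+o(1))/\varepsilon}$. The first exponent is quadratic in the displacement and the second is linear.

## 6 Theoretical Guarantees

The first result concerns Algorithm 1.

**Theorem 6.1 (Soundness and Accuracy).** Algorithm 1 is sound for all $n_0,n_1,\lambda$. There is $K=K(d,B)\ge1$ such that $\hat\pi$ is accurate with probability at least $1-\delta/\Lambda$ whenever
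$$n_0\ge n_V:=\big\lceil V(\Lambda/\eta)^K\log(1/\delta)\big\rceil .$$

For certification, $V$ must be replaced by $W$, whatever rule is used.

**Theorem 6.2 (Instance-wise Sample Size).** For every instance with $\Lambda_0\le\Lambda/4$,
$$\frac{W}{C\Lambda^d}\exp\!\big(-C\Lambda\,\eta^{1/(2d+2)}\big)\;\le\;N(c)\;\le\;n_V+\frac{CW}{\eta^2}\log\frac1\delta .$$
The lower bound remains valid if accuracy is relaxed to $\|\gamma-\pi^\star\|_{\rm TV}\le\sqrt{\eta/2}$.

For $\eta\le\Lambda^{-(2d+2)}$ and fixed $\delta$, this identifies $N(c)$ with $W$ up to a power of $\Lambda/\eta$. For fixed $\eta,\delta$ and $\Lambda=L/\varepsilon$, it shows that, as $\varepsilon\to0$,
$$\big|\varepsilon\log N(c)-\operatorname{osc}(f^\star-f')\big|\le CL\eta^{1/(2d+2)}+o(1).$$
When $W$ is well above $V$, the answer becomes exact.

**Theorem 6.3 (Exact Threshold).** Fix $d,B,\delta$. Consider any sequence of problems with
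$$\Lambda_0/\Lambda\to0,\qquad \eta\le\Lambda^{-(2d+3)},\qquad W\ge(\Lambda/\eta)^KV .$$
If $n\eta/W\to t\in(0,\infty)$, then
$$\boxed{\,P_n(c)\longrightarrow\min\{1,\delta e^{t}\}\,.}$$
Algorithm 1 attains this limit with $\lambda=1$ and $n_0=\lceil n/\Lambda\rceil$. In particular,
$$N(c)\sim\frac W\eta\log\frac1{2\delta}.$$

The last result shows that a large gap between $W$ and $V$ is the normal situation at small regularization. Fix the marginals and a cost $c\in C^1(\mathcal X^2)$. The two unregularized problems have Lipschitz Kantorovich potentials $(f_0',g_0')$ and $(f_0^\star,g_0^\star)$, unique up to constants (Appendix F). Put
$$D'=c-f_0'\oplus g_0',\qquad D^\star=c-f^\star_0\oplus g^\star_0 .$$

**Theorem 6.4 (Exponential Gap and Smooth Shortcuts).** As $\varepsilon\to0$,
$$\varepsilon\log W\to r_W:=\operatorname{osc}(f^\star_0-f_0'),\qquad \varepsilon\log V\to r_V:=\max(D'-2D^\star).$$
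Suppose that $r_W>0$ and that $\{D^\star=0\}$ is the graph of a map $\mathcal X\to\mathcal X$. Then:

1. $r_V<r_W$.
2. For each $r\in(0,r_W)$ there is $h\in C^\infty(\mathcal X^2)$, independent of $\varepsilon$ and with arbitrarily small support, with the following property. The laws of $\lceil e^{r/\varepsilon}\rceil$ reference pairs under $c$ and $c-h$ have total variation distance tending to zero. The two target couplings stay a positive Wasserstein-1 distance apart as $\varepsilon\to0$.

By part 1, Theorem 6.3 applies to all these problems, for example with $\Lambda=\varepsilon^{-2}$ and $\eta=\Lambda^{-(2d+3)}$. Part 2 involves neither abstention nor a vanishing tolerance. It says that no estimator using $e^{r/\varepsilon}$ pairs is weakly consistent for both costs.

## 7 Conclusion

The second moment of the tilt bounds the data needed to compute a transfer. The maximum of the tilt determines the data needed to certify it. The latter depends only on the two endpoint tasks, so no choice of marginal path can reduce it.

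**Discussion: Limitations.** We take the marginals as known. This strengthens the lower bounds and idealizes the upper bounds. Algorithm 1 is a statistical benchmark, and the degree of its polynomial factors grows with $d$. The exact constant is proved only in the regime of Theorem 6.3. Finally, our alternative costs need not be twisted, convex or parametric. Such prior knowledge can exclude shortcuts, and the lower bounds do not cover rules that are sound only on those smaller classes.

## Appendix A: Notation and Proof Structure

Appendix B gives two deterministic lemmas. Appendix C uses them to analyze Algorithm 1. Appendices D and E prove the lower bounds, and Appendix F treats $\varepsilon\to0$.

By (3.1), $\log\pi'$ and $\log\pi^\star$ are $3\Lambda_0$-Lipschitz, and $\log w$ is $4\Lambda_0$-Lipschitz. Each density takes the value $1$ somewhere, so
$$e^{-6\Lambda}\le\pi',\pi^\star\le e^{6\Lambda}.$$

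Alternatives are specified by a kernel $k$, with cost $\tilde c=-\varepsilon\log k$. We write $\tilde\pi'$ for its scaling to $(\mu',\nu')$, and $\tilde\pi^\star=\tilde wk$ for its scaling to $(\mu,\nu)$.

## Appendix B: Stability of Scalings

**Proof of Proposition 4.3.** The marginal constraints give
$$\nu(y)\ge e^{\psi(y)+\min\varphi}\nu'(y),\qquad \mu(x)\le e^{\varphi(x)+\max\psi}\mu'(x).$$
Evaluate the first at a maximizer of $\psi$ and the second at a minimizer of $\varphi$. This bounds $\max\psi+\min\varphi$, and the other bound is symmetric. Finally, $\log W-\operatorname{osc}\varphi=\max\psi+\min\varphi$. ∎

In the next two lemmas, $\gamma_i=w_ik_i$ for $i=0,1$ are scalings to the same marginals, either $(\mu,\nu)$ or $(\mu',\nu')$. We put $\xi=\log(w_0/w_1)$. The first lemma is a form of entropic duality.

**Lemma B.1 (Comparison).** If $k_0\le k_1$, then
$$\mathrm{KL}(\gamma_0\|\gamma_1)\le\int\xi\,d\gamma_0\le\min\Big\{\log\int w_0k_1,\ \int\log\frac{k_1}{k_0}\,d\gamma_1\Big\}.$$

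*Proof.* Integrating $\log(\gamma_0/\gamma_1)=\xi-\log(k_1/k_0)$ against $\gamma_0$ gives the first inequality. Since $\xi$ has the form $u\oplus v$, we have $\int\xi\,d\gamma_0=\int\xi\,d\gamma_1$. Jensen's inequality bounds this by $\log\int e^\xi d\gamma_1=\log\int w_0k_1$. For the last bound, integrate the same identity against $\gamma_1$ and use $\mathrm{KL}(\gamma_1\|\gamma_0)\ge0$. ∎

The second lemma controls the tilt everywhere, including where the couplings have almost no mass. Its constant is only linear in $\Lambda$.

**Lemma B.2 (Uniform Stability of the Tilt).** Suppose that $\log k_0$ and $\log k_1$ are $3\Lambda$-Lipschitz, and that
$$A:=\|\gamma_0-\gamma_1\|_{\rm TV}+\int\min\{1,|\log(k_1/k_0)|\}\,d\gamma_0\le\tfrac18 .$$
Then $\|\xi\|_\infty\le C\Lambda A^{1/(d+1)}$.

*Proof.* By (3.1), $\xi=u\oplus v$ with $u,v$ both $8\Lambda$-Lipschitz, and $\log\gamma_0$ is $7\Lambda$-Lipschitz. Define
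$$q(x)=\int\min\{1,|\xi(x,y)|\}\,\gamma_0(x,y)\,dy .$$
We have $|\xi|\le|\log(\gamma_1/\gamma_0)|+|\log(k_1/k_0)|$ and $\min\{1,|\log s|\}\le2|s-1|$ for $s>0$. Hence $\int q\le4A$.

*Nearby points.* If $|x-x'|\le1/(8\Lambda)$, then $|u(x)-u(x')|\le1$. Therefore, for every $y$,
$$|u(x)-u(x')|\le\min\{1,|\xi(x,y)|\}+\min\{1,|\xi(x',y)|\}.$$
Integrate against $\gamma_0(x,y)\,dy$ and use $\gamma_0(x,y)\le e\,\gamma_0(x',y)$. This gives
$$|u(x)-u(x')|\le B\big(q(x)+e\,q(x')\big).$$

*Chaining.* Let $X,X'$ be independent and uniform on $\mathcal X$. Divide the segment between them into $\lceil8\Lambda\rceil$ equal steps. Each subdivision point has density at most $2^d$, since one of its two convex coefficients is at least $1/2$. Summing over the steps gives $\mathbb E|u(X)-u(X')|\le C\Lambda A$. Thus $\int|u-\bar u|\le C\Lambda A$, where $\bar u=\int u$.

*The supremum.* Put $S=\|u-\bar u\|_\infty\le8\Lambda$. By the Lipschitz bound, $|u-\bar u|\ge S/2$ on a set of volume at least $(S/(16\Lambda))^d$. Hence $S^{d+1}\le C\Lambda^{d+1}A$. The same argument applies to $v$, so $\operatorname{osc}\xi\le C\Lambda A^{1/(d+1)}$. Finally, $\int q\le4A<1$ implies that $|\xi|\le4A$ at some point. ∎

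## Appendix C: Analysis of Algorithm 1

**Lemma C.1 (The Candidate).** For each $c\in\mathcal C_\Lambda$ there is an event $\mathcal G$, determined by the first $n_0$ pairs and of probability at least $1-\delta/\Lambda$, on which $\hat k\le\pi'$. If $n_0\ge n_V$, then on $\mathcal G$ also
$$\mathrm{KL}(\hat\pi\|\pi^\star)\le\eta,\qquad \|\log(\hat w/w)\|_\infty\le\frac{\eta}{4\Lambda}. \tag{C.1}$$

*Proof.* The count $N_R$ of a cell $R$ satisfies $\mathbb Ee^{\pm\theta N_R}\le\exp\big(n_0\pi'(R)(e^{\pm\theta}-1)\big)$. Let $\mathcal G$ be the event that, for all cells,
$$e^{-\theta}n_0\pi'(R)-\ell/\theta\le N_R\le e^\theta n_0\pi'(R)+\ell/\theta .$$
By Markov's inequality, its complement has probability at most $2Je^{-\ell}=\delta/\Lambda$.

The function $\log\pi'$ oscillates by at most $\theta$ on each cell. So, on $\mathcal G$,
$$e^{-2\theta}\pi'-b\le\hat p\le e^{2\theta}\pi'+b .$$
Since $\log\pi'$ is $3\Lambda$-Lipschitz and $\pi'\ge e^{-6\Lambda}$, definition (4.1) gives
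$$e^{-4\theta}\pi'-2b\le\hat k\le\pi'.$$

Take $\kappa\le1/24$. Where $\pi'\ge b/\theta$, we have $\hat k\ge(1-6\theta)\pi'$ and hence $\log(\pi'/\hat k)\le12\theta$. Everywhere, $\log(\pi'/\hat k)\le12\Lambda$. By Cauchy–Schwarz, $\pi^\star(\pi'<b/\theta)\le\sqrt{Vb/\theta}$. Therefore
$$\int\log\frac{\pi'}{\hat k}\,d\pi^\star\le12\theta+12\Lambda\sqrt{Vb/\theta}\le24\theta,$$
provided $n_0\ge V\Lambda^2J\ell\,\theta^{-4}$.

Lemma B.1 now gives $\mathrm{KL}(\hat\pi\|\pi^\star)\le24\theta\le\eta$. The function $\log\hat k$ is $3\Lambda$-Lipschitz by construction. Apply Lemma B.2 with $k_0=\pi'$ and $k_1=\hat k$. Pinsker's inequality gives $A\le C\sqrt\theta$, so
$$\|\log(\hat w/w)\|_\infty\le C\Lambda\theta^{1/(2d+2)}\le\eta/(4\Lambda)$$
for small enough $\kappa$. With $\kappa$ fixed, and since $\Lambda/\eta\ge4$, the condition on $n_0$ follows from $n_0\ge n_V$ for large enough $K$. ∎

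**Proof of Theorem 6.1.** Accuracy is part of Lemma C.1. For soundness, condition on the first $n_0$ pairs, and suppose that $\mathcal G$ holds and $\hat\pi$ is inaccurate. By (4.2), $\int\hat w\,d\pi'>e^\eta$. The factors $1+\zeta_i$ are then independent, positive and of mean less than one. So $\hat\pi$ is returned with conditional probability at most $(1-1/\Lambda)\delta$. Adding $\mathbb P(\mathcal G^c)\le\delta/\Lambda$ completes the proof. ∎

For the rest of this appendix, let $n_0\ge n_V$ and condition on an outcome in $\mathcal G$. Then $\hat W\ge1$, because $\int\hat w\hat k=1$ and $\int\hat k\le1$. From (C.1) and $\int w\,d\pi'=1$ we obtain
$$e^{-\eta/(4\Lambda)}\le\int\hat w\,d\pi'\le e^{\eta/(4\Lambda)},\qquad \int(e^\eta-\hat w)^2d\pi'\le e^2+\int\hat w^2d\pi'\le9\min\{V,\hat W\}. \tag{C.2}$$

**Proof of the upper bound in Theorem 6.2.** Take $n_0=n_V$ and $\lambda=\eta/20$. Then $\zeta_i\ge-1/20$, so $\log(1+\zeta_i)\ge\zeta_i-\zeta_i^2$ and $\log^2(1+\zeta_i)\le2\zeta_i^2$. By (C.2),
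$$\mathbb E\zeta_i\ge\frac{15\lambda\eta}{16\hat W},\qquad \mathbb E\zeta_i^2\le\frac{9\lambda^2}{\hat W}.$$
With $M=n_1\eta^2/\hat W$, the variable $\log E$ thus has mean at least $M/50$ and variance at most $M$.

Since $\hat W\le2W$, Chebyshev's inequality gives $E\ge2/\delta$ with probability at least $9/10$ once $n_1\ge CW\eta^{-2}\log(1/\delta)$. In that case $\hat\pi$ is returned. The overall success probability is at least $\frac9{10}\cdot\frac{15}{16}>\frac12$. ∎

**Proof of attainability in Theorem 6.3.** Here $\Lambda\to\infty$ and $\eta\Lambda\to0$. So $\mathbb P(\mathcal G)\to1$, and eventually
$$n_0\ge\frac{(t-o(1))W}{\eta\Lambda}\ge n_V .$$
Also $n_1/n\to1$ and, on $\mathcal G$, $\hat W/W\to1$. With $\lambda=1$, (C.2) gives, uniformly on $\mathcal G$,
$$\mathbb E\sum_i\zeta_i\to t,\qquad \mathbb E\sum_i\zeta_i^2=O\Big(\frac V{\eta W}\Big)\to0 .$$
Hence $\sum\zeta_i\to t$ and $\sum\zeta_i^2\to0$ in probability, and so $\log E\to t$ in probability. The success probability tends to $\min\{1,\delta e^t\}$. ∎

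## Appendix D: The Lower Bound in Theorem 6.2

Suppose that $P_n(c)\ge1/2$, and choose a sound rule with success probability above $0.48$. Put $\rho=1/(10n)$. Call a kernel $k$ *hidden* if $\log k$ is $\Lambda$-Lipschitz and $\pi'\le k\le\pi'+\rho$.

**Step 1: hidden kernels have nearly the same target.** If $k$ is hidden, then $\tilde c\in\mathcal C_\Lambda$. Lemma B.1 with the reference marginals gives
$$\mathrm{KL}(\pi'\|\tilde\pi')\le\log\int k\le\rho .$$
By Pinsker's inequality, the two laws of the sample are within $\sqrt{1/20}<0.23$ in total variation. Under $\tilde c$, the rule therefore returns a measure accurate for $c$ with probability greater than $1/4\ge\delta$.

By soundness, some measure is accurate for both costs. It is within $\sqrt{\eta/2}$ of both targets in total variation, so
$$\|\pi^\star-\tilde\pi^\star\|_{\rm TV}\le\sqrt{2\eta}\qquad\text{for every hidden }k. \tag{D.1}$$
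This is the only place where accuracy is used, which justifies the last sentence of the theorem.

**Step 2: the target rarely visits $U=\{\pi'\le\rho\}$.** Partition $\mathcal X^2$ into cubes of side $1/m$, where $m=\lceil\Lambda\rceil\le5\Lambda/4$. On each cube, $\log\pi'$ and $\log\pi^\star$ oscillate by at most $3/2$. On each cube $R$ meeting $U$, put
$$h(z)=\tfrac\Lambda4\operatorname{dist}(z,\partial R),$$
and put $h=0$ elsewhere. Then $h$ is $\Lambda/4$-Lipschitz and $0\le h\le1/8$. The kernel $k=\pi'e^h$ is hidden, because $e^{3/2}(e^{1/8}-1)<1$.

Fix such a cube $R=R_1\times R_2$. Choose $x_1\in R_1$ and $y_1\in R_2$ at distance at least $1/(4m)$ from the respective boundaries. Choose $x_2\in R_1$ and $y_2\in R_2$ at distance at most $1/(16m)$ from them. Then
$$h(x_1,y_1)+h(x_2,y_2)-h(x_1,y_2)-h(x_2,y_1)\ge\frac{\Lambda}{4m}\Big(\frac14-\frac18\Big)\ge\frac1{40}.$$
The function $\log(\tilde\pi^\star/\pi^\star)$ differs from $h$ by a function $u\oplus v$, which cancels in this sum. So its absolute value is at least $1/160$ at one of the four points.

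Each of $x_1,x_2,y_1,y_2$ ranges over a fraction of its cube depending only on $d$. Averaging over these choices gives $\int_R|\tilde\pi^\star/\pi^\star-1|\,dz\ge|R|/C$. Since $\log\pi^\star$ has bounded oscillation on $R$, we get $\int_R|\tilde\pi^\star-\pi^\star|\ge\pi^\star(R)/C$. Summing over the cubes and using (D.1),
$$\pi^\star(U)\le C\sqrt\eta. \tag{D.2}$$

**Step 3: raising the kernel on $U$.** The kernel $k=\max\{\pi',\rho\}$ is also hidden, and it equals $\pi'$ outside $U$. Apply Lemma B.2 with $k_0=\pi'$, $k_1=k$ and the target marginals. By (D.1) and (D.2), $A\le C\sqrt\eta$.

If this upper bound on $A$ exceeds $1/8$, the claimed lower bound is trivial after enlarging its constant, since $W\le e^{12\Lambda}$. Otherwise,
$$\max\tilde\pi^\star\ge\rho\max\tilde w\ge\rho\,W\exp\big(-C\Lambda\eta^{1/(2d+2)}\big).$$
On the other hand, $\log\tilde\pi^\star$ is $3\Lambda$-Lipschitz and $\int\tilde\pi^\star(x,y)\,dy\le B$, so $\max\tilde\pi^\star\le C\Lambda^d$. Substituting $\rho=1/(10n)$ finishes the proof. ∎

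## Appendix E: The Converse in Theorem 6.3

Fix $\sigma>1$. We show that $\limsup P_n(c)\le\delta e^{\sigma t}$, which suffices.

Let $z_0$ maximize $w$, and let $\beta$ be the probability density on $\mathcal X^2$ proportional to $e^{-\Lambda|z-z_0|}$. We have $\int|z-z_0|\,\beta\le C/\Lambda$ and $0\le1-w/W\le4\Lambda_0|z-z_0|$. Hence
$$\int(1-w/W)\,\beta\to0. \tag{E.1}$$
Define
$$k=\pi'+s\beta,\qquad s=\frac{\sigma\eta}W .$$
Eventually $3\Lambda_0\le\Lambda$. Then $\log k$ is $\Lambda$-Lipschitz and $\tilde c\in\mathcal C_\Lambda$. Write $\tilde\pi'=e^\chi k$, where $\chi$ has the form $u\oplus v$.

**Step 1: rescaling has a negligible effect.** By Lemma B.1,
$$\mathrm{KL}(\pi^\star\|\tilde\pi^\star)\le\log\int wk\le\sigma\eta .$$
Also $\int\log(k/\pi')\,d\pi^\star\le s\int w\beta\le\sigma\eta$. Lemma B.2 and Pinsker's inequality give
$$\|\log(\tilde w/w)\|_\infty\le C\Lambda(\sigma\eta)^{1/(2d+2)}\to0 .$$
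The same argument with the reference marginals, using $s\le\sigma\eta$, gives $\|\chi\|_\infty\to0$.

**Step 2: no output is accurate for both costs.** Let $H=\{w\ge W/2\}$. By Markov's inequality,
$$\pi^\star(H)\le2V/W=o(\eta).$$
By (E.1) and Step 1,
$$\tilde\pi^\star(H)\ge s\int_H\tilde w\beta=(\sigma-o(1))\eta .$$

For probability measures $\gamma,\pi$ with $\gamma(H)=p$ and $\pi(H)=q$, data processing gives
$$\mathrm{KL}(\gamma\|\pi)\ge p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2 .$$
Suppose $\gamma$ is accurate for $c$. The first inequality with $\pi=\pi^\star$ forces $\gamma(H)=o(\eta)$, uniformly in $\gamma$. Indeed, if $p/\eta$ stayed bounded away from zero while $q/\eta\to0$, the middle expression divided by $\eta$ would diverge. Taking $\pi=\tilde\pi^\star$ now gives
$$\mathrm{KL}(\gamma\|\tilde\pi^\star)\ge(\sigma-o(1))\eta>\eta .$$

**Step 3: the likelihood ratio.** Lemma B.1 with the reference marginals gives $\int\chi\,d\pi'\ge-\log(1+s)\ge-s$. Since $\pi'$ and $\tilde\pi'$ have the same marginals, $\int\chi\,d\tilde\pi'=\int\chi\,d\pi'$. Rearranging this identity,
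$$\int\chi(e^\chi-1)\,d\pi'=-s\int\chi e^\chi\beta\le s\|\chi\|_\infty .$$
Since $\|\chi\|_\infty\to0$, it follows that $\int\chi^2d\pi'=o(s)$. As $ns\to\sigma t$, Chebyshev's inequality shows that, under $c$,
$$\sum_{i=1}^n\log\frac{\tilde\pi'}{\pi'}(Z_i)\ge\sum_{i=1}^n\chi(Z_i)\ge-\sigma t-o_{\mathbb P}(1).$$

**Conclusion.** For any sound rule, let $\mathcal E$ be the event that it returns a measure accurate for $c$. By Step 2, this event is an error under $\tilde c$. By Step 3, uniformly over rules,
$$\delta\ge\mathbb P_{\tilde c}(\mathcal E)\ge e^{-\sigma t-o(1)}\big(\mathbb P_c(\mathcal E)-o(1)\big).$$
This proves $\limsup P_n(c)\le\delta e^{\sigma t}$. The formula for $N(c)$ follows from the limit of $P_n(c)$ and its monotonicity in $n$. ∎

## Appendix F: Proof of Theorem 6.4

**Convergence of potentials.** This step is standard (see [11]), and we include the short argument. By (3.1), the EOT potentials of either task are equi-Lipschitz for $\varepsilon\le1$. After normalization they are bounded, since the coupling density equals $1$ somewhere.

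Consider a subsequence along which the potentials converge uniformly to $(f,g)$ and the couplings converge weakly to $\gamma$. Since the couplings have mass one, $f\oplus g\le c$. Their densities vanish locally uniformly on $\{f\oplus g<c\}$, so $\gamma$ is concentrated on $\{f\oplus g=c\}$. Hence $\gamma$ and $(f,g)$ are optimal.

For uniqueness, fix an optimal plan. Its support projects onto $\mathcal X$ in both coordinates. For any optimal Lipschitz pair and almost every $x$, we have $\nabla f(x)=\nabla_xc(x,y)$ whenever $(x,y)$ is in that support. This determines $f$ up to a constant, and then determines $g$.

It follows that $-\varepsilon\log\pi'\to D'$ and $-\varepsilon\log\pi^\star\to D^\star$ uniformly. Put $\Phi=f_0^\star-f_0'$ and $\Psi=g_0^\star-g_0'$, so that $D'-D^\star=\Phi\oplus\Psi$. Proposition 4.3 gives
$$\varepsilon\log W\to\max(D'-D^\star)=\operatorname{osc}\Phi,\qquad \max\Phi+\min\Psi=0 .$$
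Laplace's principle applied to $V=\int(\pi^\star)^2/\pi'$ gives the limit $r_V$.

**Part 1.** Since $D^\star\ge0$, we have $r_V\le r_W$. Suppose equality holds. Then some $(x_0,y_0)$ maximizes $\Phi\oplus\Psi$ and satisfies $D^\star(x_0,y_0)=0$.

Choose $y_1$ with $D'(x_0,y_1)=0$. Since $x_0$ maximizes $\Phi$,
$$-D^\star(x_0,y_1)=\Phi(x_0)+\Psi(y_1)\ge\max\Phi+\min\Psi=0 .$$
So $D^\star(x_0,y_1)=0$, and the graph hypothesis gives $y_1=y_0$. Then $r_W=D'(x_0,y_0)=0$, a contradiction.

**Part 2.** Fix $r_1\in(r,r_W)$. The set $\{D'-D^\star>r_1\}$ is relatively open and nonempty. A graph has empty interior, so this set contains a point $z_0$ with $D^\star(z_0)>0$. Choose $h_0$ with
$$D^\star(z_0)<h_0<D'(z_0)-r_1 .$$
Let $h$ be smooth, with $0\le h\le h_0=h(z_0)$, and supported in a small ball on which $D^\star>0$ and $D'>h_0+r_1$.

The EOT couplings for $c-h$ are the scalings of $k=\pi'e^{h/\varepsilon}$. By Lemma B.1,
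$$\mathrm{KL}(\pi'\|\tilde\pi')\le\log\int k\le e^{-(r_1-o(1))/\varepsilon}.$$
Since $r<r_1$, Pinsker's inequality proves the assertion about the samples.

Finally, suppose that a plan in $\Pi(\mu,\nu)$ were optimal for both unregularized costs $c$ and $c-h$. It is concentrated on $\{D^\star=0\}$, where $h=0$, so the two optimal values agree. Lipschitz Kantorovich potentials for $c-h$ are then feasible and optimal for $c$. Uniqueness gives $f_0^\star\oplus g_0^\star\le c-h$, that is, $h\le D^\star$. This fails at $z_0$.

The two compact sets of optimal plans are therefore disjoint, and lie at positive Wasserstein-1 distance. The entropic target couplings accumulate on these respective sets as $\varepsilon\to0$, which completes the proof. ∎
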